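# A Short Convergence Proof for Oracle-Robust Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gaur and Aggarwal (2026) proved that a projected stochastic method reaches approximate Moreau-envelope stationarity for the oracle-robust SAIL objective with $O(\varepsilon^{-2})$ preference queries. The obstacle is that a nonsmooth loss is averaged over a law that moves with the policy. Their proof handles it by smoothing the loss, bounding Hessians and taking limits. We replace these steps by one pointwise inequality, obtained by applying $e^s\ge 1+s$ to a likelihood ratio. Its expectation shows both that the objective is weakly convex and that the mean update is a subgradient. The descent argument of Davis and Drusvyatskiy, which we include in full, then gives the theorem for the same algorithm and the whole parameter range, with a smaller noise term.

## 1 Introduction

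In online alignment, a language model generates pairs of responses, a preference oracle compares them, and the model is updated from the comparisons. SAIL (Ding et al., 2024) expresses this loop as the minimization of a single objective. To allow for a misspecified oracle, Li, Gaur and Aggarwal (2026) take the worst case of that objective over all oracles within distance $\rho$ of the nominal one. Their main theorem is a convergence rate for a projected stochastic method, R-SCGD, on log-linear policies.

A proof has two tasks. The first is to show that the objective is weakly convex and that the mean update defines a quadratic lower model of it. The second is to turn that model into a rate. Davis and Drusvyatskiy (2018) have a short argument for the second task, but they assume the outcome of the first. The difficulty specific to online alignment lies in the first task, which both Li et al. (2026) and the later listwise analysis of Wu et al. (2026b) approach through Hessians of smoothed objectives.

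We show that the first task does not require differentiating the objective. The robust objective is the on-policy mean of $\varphi(h_\theta)$, where $h_\theta$ is affine in $\theta$ and $\varphi$ is convex, Lipschitz and *nonnegative*. Nonnegativity lets us multiply the loss by a lower bound on the likelihood ratio of the sampling laws $Q_u$ and $Q_\theta$. For every sample, this gives

$$
\frac{dQ_u}{dQ_\theta}\,\varphi(h_u)\ \ge\ \varphi(h_\theta)+\langle H,u-\theta\rangle-\frac c2\|u-\theta\|^2,
$$

where $H$ is exactly the direction that R-SCGD computes from that sample. Averaging gives the lower model.

The paper makes three contributions.

- We prove the lower model directly, treating the nominal loss and the robustness penalty together. Weak convexity follows from it, with the constant of Li et al.
- We deduce their convergence theorem at full strength, using none of their lemmas and no quoted facts about Moreau envelopes.
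- We obtain an explicit weak convexity constant that does not require their smoothness assumption on the SAIL objective.

Appendix A credits the ingredients, and Appendices B–D contain the complete proof.

## 2 Problem Setup

Let $\mu$ be a distribution on a prompt space $X$, and let $Y$ be the response space. All functions of the prompt are assumed measurable. A policy $\pi_\theta$ generates a triple $z=(x,y_1,y_2)$ by drawing $x\sim\mu$ and then $y_1,y_2$ independently from $\pi_\theta(\cdot\mid x)$. We write $d_\theta$ for the law of $z$.

An *oracle* is a function $P:X\times Y\times Y\to[0,1]$ with $P(x,y_1,y_2)+P(x,y_2,y_1)=1$. Its value is the probability that $y_1$ is preferred. Given a nominal oracle $P^\star$, the set $U^W(P^\star,\rho)$ consists of the oracles with $\sup_z|P(z)-P^\star(z)|\le\rho$.

**Assumption 1 (Admissible radius).** We have $\delta\le P^\star\le1-\delta$ and $0\le\rho<\delta$ for some $\delta\in(0,1/2]$.

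**Assumption 2 (Log-linear policies).** The set $Y$ is finite, and $\pi_\theta(y\mid x)\propto\exp\langle\theta,\psi(x,y)\rangle$ for features $\psi(x,y)\in\mathbb R^d$ of norm at most $B_\psi$, where $B_\psi>0$. The reference policy is $\pi_{\theta_{\rm ref}}$.

**Assumption 3 (Feasible set).** The set $\Theta\subset\mathbb R^d$ is nonempty, compact and convex. We put $D:=\max_{\theta\in\Theta}\|\theta-\theta_{\rm ref}\|$.

**Background (SAIL).** Let $\Delta\psi(z):=\psi(x,y_1)-\psi(x,y_2)$. The normalizing constants cancel in the pairwise log-ratio score, so

$$
h_\theta(z):=\log\frac{\pi_\theta(y_1\mid x)}{\pi_{\theta_{\rm ref}}(y_1\mid x)}-\log\frac{\pi_\theta(y_2\mid x)}{\pi_{\theta_{\rm ref}}(y_2\mid x)}=\langle\theta-\theta_{\rm ref},\Delta\psi(z)\rangle .
$$

Fix $\beta>0$ and let $\ell(a):=\log(1+e^{-\beta a})$. The loss under an oracle $P$ is

$$
L_P(\theta):=\mathbb E_{d_\theta}\big[P\,\ell(h_\theta)+(1-P)\,\ell(-h_\theta)\big].
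$$

The nominal and robust objectives are

$$
L^{\rm SAIL}:=L_{P^\star},\qquad L^W_\rho:=\sup_{P\in U^W(P^\star,\rho)}L_P .
$$

Finally, let $Q_\theta$ be the law of $z\sim d_\theta$ after the response preferred by $P^\star$ has been placed first. Then

$$
Q_\theta(dz)=2P^\star(z)\,d_\theta(dz). \tag{1}
$$

Indeed, two distinct responses can be drawn in either order, and $P^\star=1/2$ when the responses coincide.

## 3 Proposed Approach

We first write the robust objective as the mean of one scalar loss. We then prove a lower model for all objectives of that form.

### 3.1 Decomposition of $L^W_\rho$

For $\varphi:\mathbb R\to\mathbb R$, set

$$
J_\varphi(\theta):=\mathbb E_{Q_\theta}[\varphi(h_\theta)].
$$

Thus $L^{\rm SAIL}=J_\ell$. Since $|h_\theta|$ does not depend on the order of the responses, the penalty $R(\theta):=\mathbb E_{d_\theta}|h_\theta|$ equals $J_{|\cdot|}(\theta)$.

**Theorem 3.1 (Decomposition; Li et al., 2026).** *Under Assumptions 1 and 2, with $\lambda:=\rho\beta$ and $\varphi_\rho:=\ell+\lambda|\cdot|$,*

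$$
L^W_\rho=L^{\rm SAIL}+\lambda R=J_{\varphi_\rho}.
$$

*Proof sketch.* The worst oracle is $P^\star-\rho\operatorname{sgn}h_\theta$, where $\operatorname{sgn}0=0$. Appendix B verifies this.

### 3.2 Weak convexity

A function $f:\Theta\to\mathbb R$ is *$\kappa$-weakly convex* if $f+\frac\kappa2\|\cdot\|^2$ is convex. We say that a vector $g$ *supports $f$ at $\theta\in\Theta$ with curvature $c$* if

$$
f(u)\ge f(\theta)+\langle g,u-\theta\rangle-\frac c2\|u-\theta\|^2\qquad\text{for all }u\in\Theta .
$$

Two standard facts connect these notions. Appendix C.1 proves them.

**Lemma 3.2 (Supports).**

*(a) If $f$ has a support with curvature $c$ at every point, then $f$ is $c$-weakly convex and lower semicontinuous.*

*(b) If $f$ is $\kappa$-weakly convex, then a support with any finite curvature is also a support with curvature $\kappa$.*

Define the centered feature sum

$$
S_\theta(z):=\psi(x,y_1)+\psi(x,y_2)-2\bar\psi_\theta(x),\qquad \bar\psi_\theta(x):=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}\psi(x,y).
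$$

This is the usual score $\nabla_\theta\log[\pi_\theta(y_1\mid x)\pi_\theta(y_2\mid x)]$. For a convex $\varphi$ with a chosen subgradient $\varphi'(a)$ at each $a$, let

$$
H_\varphi(\theta;z):=\varphi'(h_\theta(z))\,\Delta\psi(z)+\varphi(h_\theta(z))\,S_\theta(z). \tag{2}
$$

**Theorem 3.3 (On-policy lower model).** *Let Assumptions 2 and 3 hold. Let $\varphi:\mathbb R\to[0,\infty)$ be convex and $K$-Lipschitz, and put $M:=\varphi(0)+2KDB_\psi$. At every $\theta\in\Theta$, the vector $\mathbb E_{Q_\theta}H_\varphi(\theta;z)$ supports $J_\varphi$ with curvature*

$$
c_\varphi:=(16K+2M)B_\psi^2 .
$$

*Moreover, $\|H_\varphi(\theta;z)\|\le(2K+4M)B_\psi$ for every $z$.*

*Proof sketch.* With $v=u-\theta$, Hoeffding's lemma and $e^s\ge1+s$ give $dQ_u/dQ_\theta\ge1+\langle S_\theta,v\rangle-B_\psi^2\|v\|^2$. Multiply by $\varphi(h_u)\ge0$ and average. The details are in Appendix C.2.

For $\varphi=|\cdot|$ we have $K=1$ and $\varphi(0)=0$. For $\varphi=\varphi_\rho$ we have $K=\beta+\lambda$ and $\varphi(0)=\log2$. By Lemma 3.2(a), $R$ and $L^W_\rho$ are therefore lower semicontinuous and weakly convex on $\Theta$, with respective constants

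$$
\kappa_R:=16B_\psi^2+4DB_\psi^3,\qquad \kappa_0:=2B_\psi^2\log2+(\beta+\lambda)\kappa_R . \tag{3}
$$

Li et al. assume in addition that $\nabla L^{\rm SAIL}$ is $L_{\rm SAIL}$-Lipschitz. In that case $L^{\rm SAIL}+\frac12L_{\rm SAIL}\|\cdot\|^2$ has a monotone gradient and is convex. Hence $L^W_\rho$ is also weakly convex with their constant

$$
\kappa=L_{\rm SAIL}+\lambda\kappa_R . \tag{4}
$$

### 3.3 The algorithm and the stationarity measure

Choose $\operatorname{sgn}$ as the subgradient of $|\cdot|$, and let $\varphi_\rho':=\ell'+\lambda\operatorname{sgn}$.

**Algorithm 1 (R-SCGD; Li et al., 2026).** The inputs are $\theta_0\in\Theta$, a stepsize $\eta>0$, a horizon $T$ and a batch size $B$.

1. For $t=0,\dots,T-1$, draw $B$ fresh independent triples from $d_{\theta_t}$ and order each by querying $P^\star$. This gives $z_1,\dots,z_B\sim Q_{\theta_t}$. Set
$$
G_t:=\frac1B\sum_{i=1}^BH_{\varphi_\rho}(\theta_t;z_i),\qquad\theta_{t+1}:=\operatorname{proj}_\Theta(\theta_t-\eta G_t).
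$$
2. Return $\theta_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

Li et al. write the direction as $G^{\rm SAIL}+\lambda G^R$, where $G^{\rm SAIL}$ and $G^R$ are the batch averages of $H_\ell$ and $H_{|\cdot|}$. They evaluate the latter before ordering the responses. Since $H_{|\cdot|}$ is unchanged by a swap and $H_{\varphi_\rho}=H_\ell+\lambda H_{|\cdot|}$, their direction equals $G_t$.

From now on, $\kappa\ge0$ is *any* constant for which $L^W_\rho$ is $\kappa$-weakly convex on $\Theta$. Fix $\gamma>0$ with $\kappa\gamma<1$; this is the parameter $\lambda_{\rm env}$ of Li et al. Let $F$ equal $L^W_\rho$ on $\Theta$ and $+\infty$ elsewhere, and put $F_{\inf}:=\inf F\ge0$. The Moreau envelope of $F$ is

$$
F_\gamma(\theta):=\min_{u\in\Theta}\Big\{L^W_\rho(u)+\frac1{2\gamma}\|u-\theta\|^2\Big\},\qquad\theta\in\mathbb R^d. \tag{5}
$$

The minimum is attained by compactness and lower semicontinuity.

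**Lemma 3.4 (Gradient of the envelope).** *Under Assumptions 1–3, let $\hat\theta$ attain the minimum in (5), and let $\xi:=(\theta-\hat\theta)/\gamma$. Then $\xi$ supports $L^W_\rho$ at $\hat\theta$ with curvature $\kappa$. Moreover, $F_\gamma$ is differentiable at $\theta$, with $\nabla F_\gamma(\theta)=\xi$.*

This fact is classical. Appendix D.1 derives it by expanding one square.

## 4 Analysis

**Main Result.** Define

$$
G_{\nabla\rm SAIL}:=2\beta B_\psi+4B_\psi(\log2+2\beta DB_\psi),\qquad G_{\partial R}:=2B_\psi+8DB_\psi^2 .
$$

For $\varphi=\varphi_\rho$, the norm bound in Theorem 3.3 equals $G_{\nabla\rm SAIL}+\lambda G_{\partial R}$. Every update therefore satisfies

$$
\|G_t\|\le\Gamma:=G_{\nabla\rm SAIL}+\lambda G_{\partial R}. \tag{6}
$$

**Theorem 4.1 (Convergence of R-SCGD).** *Let Assumptions 1–3 hold. Let $\kappa\ge0$ be any weak convexity constant of $L^W_\rho$ on $\Theta$. One may always take $\kappa_0$ from (3), and one may take (4) when $\nabla L^{\rm SAIL}$ is $L_{\rm SAIL}$-Lipschitz. For every $\gamma>0$ with $\kappa\gamma<1$, every $\eta>0$ and all $T,B\ge1$, Algorithm 1 satisfies*

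$$
\mathbb E\|\nabla F_\gamma(\theta_\tau)\|^2\le\frac{F_\gamma(\theta_0)-F_{\inf}}{\eta(1-\kappa\gamma)T}+\frac{\eta\,\Gamma^2}{2\gamma(1-\kappa\gamma)} . \tag{7}
$$

*Proof sketch.* The mean update supports the objective at $\theta_t$, and the envelope gradient supports it at $\hat\theta_t$. Adding the two inequalities bounds their inner product from below. Testing $F_\gamma(\theta_{t+1})$ at $\hat\theta_t$ then gives a telescoping estimate. Appendix D.2 has the full argument.

**Remark 4.2 (Recovery of the original theorem).** The main theorem of Li et al. takes $\kappa$ as in (4) and asserts

$$
\mathbb E\|\nabla F_\gamma(\theta_\tau)\|^2\le\frac{F_\gamma(\theta_0)-F_{\inf}}{\eta(1-\kappa\gamma)T}+\frac{L_{\rm env}\,\eta}{2(1-\kappa\gamma)}\,G_{\rm tot}^2, \tag{8}
$$

where

$$
L_{\rm env}=\frac1{\gamma(1-\kappa\gamma)},\qquad G_{\rm tot}^2=4\Big(G_{\nabla\rm SAIL}^2+\lambda^2G_{\partial R}^2+\frac{\sigma_{\rm SAIL}^2+\lambda^2\sigma_R^2}{B}\Big),
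$$

and $\sigma^2_{\rm SAIL},\sigma_R^2\ge0$ are variance bounds. Their hypotheses include Assumptions 1–3. Since $1/\gamma\le L_{\rm env}$ and $\Gamma^2\le G_{\rm tot}^2/2$, inequality (7) implies (8). This remains true if $\kappa_R$ in (4) is replaced by any smaller valid constant for $R$.

**Corollary 4.3 (Sample complexity).** *In the setting of Theorem 4.1, let $A>0$ be an upper bound on $F_\gamma(\theta_0)-F_{\inf}$, and take $\eta=\sqrt{2\gamma A/(\Gamma^2T)}$. Then*

$$
\mathbb E\|\nabla F_\gamma(\theta_\tau)\|^2\le\frac{\Gamma}{1-\kappa\gamma}\sqrt{\frac{2A}{\gamma T}} .
$$

*This is at most $\varepsilon$ once $T\ge2A\Gamma^2/\big(\gamma(1-\kappa\gamma)^2\varepsilon^2\big)$. For a fixed batch size, $O(\varepsilon^{-2})$ preference queries suffice.*

The corollary follows by substituting $\eta$ into (7). The choice $A=\log2+2(\beta+\lambda)DB_\psi$ is always admissible, because $0\le L^W_\rho\le A$ on $\Theta$.

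## 5 On the simplification

The shortest earlier route that we know combines the weak convexity and oracle results of Li et al. with the descent argument of Davis and Drusvyatskiy. We keep that descent argument and replace the work needed to verify its hypotheses.

| Required fact | Earlier proof | Present proof |
|---|---|---|
| Weak convexity of $R$ | Smooth the absolute value, differentiate the expectation twice, bound a five-term Hessian, and remove the smoothing | The pointwise inequality (11) |
| Lower model from the mean of $G^R$ | Use a second smoothing and Hessian bound, Taylor's formula, and dominated convergence of the gradients | The same inequality |
| Mean of $G^{\rm SAIL}$ | Justify differentiation under the policy-dependent expectation | No separate step |
| Second moment of the update | Combine mean and variance bounds for two estimators | The triangle inequality in (2) |

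The first three rows are the substantive savings. Inequality (11) holds for any subgradient of $\varphi$, so the kink at $h_\theta=0$ needs no separate treatment.

## 6 Conclusion

Convergence of R-SCGD follows from a samplewise lower model and a standard descent step. The lower model uses a nonnegative convex Lipschitz loss, a bounded score, and a quadratic lower bound on the log-likelihood ratio. It gives the theorem of Li, Gaur and Aggarwal without smoothing or differentiating the robust objective. With the constant $\kappa_0$, the guarantee holds under Assumptions 1–3 alone.

## A Related Work

The robust objective, its decomposition, the algorithm, the constant $\kappa_R$ and the bound (8) are due to Li et al. (2026). Appendix B is a condensed form of their endpoint argument. The score term in the update goes back to Williams (1992). Wu et al. (2026a) study the convergence of SAIL for log-linear policies. Wu et al. (2026b) treat a robust listwise loss, using log-sum-exp smoothing to prove weak convexity.

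Applying $r\ge1+\log r$ to a likelihood ratio that multiplies a nonnegative reward is a known device in policy search. It underlies the method of Dayan and Hinton (1997) and is explicit in Le Roux (2016, Lemmas 1–3). There the reward does not depend on the parameter, and the bound serves as a surrogate to maximize. Our contribution is to apply it to a parameter-dependent nonsmooth loss, where it yields weak convexity and the subgradient property together.

Lemmas 3.2 and 3.4 are standard variational analysis (Moreau, 1965; Rockafellar and Wets, 1998). Appendix D.2 follows Davis and Drusvyatskiy (2018, Theorem 2.1), and the replacement of $L_{\rm env}$ by $1/\gamma$ comes from their argument. Inequality (13) is the usual hypomonotonicity estimate, which also appears in Li et al. Weak convexity could alternatively be approached through the convex-composite rule of Drusvyatskiy and Paquette (2019, Lemma 4.2). That route requires a Lipschitz bound on the Jacobian of $\theta\mapsto d_\theta h_\theta$, which is a second-order calculation of the kind avoided here.

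## B Proof of Theorem 3.1: decomposition

Since $\ell(a)-\ell(-a)=-\beta a$, every $P\in U^W(P^\star,\rho)$ satisfies

$$
L_P(\theta)-L^{\rm SAIL}(\theta)=-\beta\,\mathbb E_{d_\theta}\big[(P-P^\star)h_\theta\big]\le\rho\beta R(\theta).
$$

Equality holds for $P=P^\star-\rho\operatorname{sgn}h_\theta$. This function takes values in $[0,1]$ by Assumption 1. It is an oracle because $h_\theta$ changes sign when the responses are swapped. It therefore belongs to $U^W(P^\star,\rho)$. ∎

## C Weak convexity: proofs of Lemma 3.2 and Theorem 3.3

### C.1 Proof of Lemma 3.2

(a) Let $g_\theta$ be a support at $\theta$ with curvature $c$. For $u\in\Theta$,

$$
f(u)+\frac c2\|u\|^2=\max_{\theta\in\Theta}\Big\{f(\theta)+\frac c2\|\theta\|^2+\langle g_\theta+c\theta,u-\theta\rangle\Big\},
$$

with the maximum attained at $\theta=u$. A supremum of affine functions is convex and lower semicontinuous.

(b) Let $g$ support $f$ at $\theta$ with curvature $c$. The function

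$$
q(u):=f(u)-f(\theta)-\langle g,u-\theta\rangle+\frac\kappa2\|u-\theta\|^2
$$

is convex on $\Theta$ and vanishes at $\theta$. Hence, for $0<s\le1$,

$$
q(u)\ge\frac{q(\theta+s(u-\theta))}{s}\ge\frac{\kappa-c}{2}\,s\,\|u-\theta\|^2 .
$$

Letting $s\downarrow0$ gives $q(u)\ge0$. ∎

### C.2 Proof of Theorem 3.3

For every parameter $\theta\in\Theta$ and every sample, Assumptions 2 and 3 give

$$
\|\Delta\psi\|\le2B_\psi,\qquad\|S_\theta\|\le4B_\psi,\qquad|h_\theta|\le2DB_\psi,\qquad0\le\varphi(h_\theta)\le M. \tag{9}
$$

Together with $|\varphi'|\le K$, these prove the bound on $\|H_\varphi\|$. Now fix $\theta,u\in\Theta$ and put $v:=u-\theta$.

**Step 1: The likelihood ratio.** Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^V\le\mathbb EV+b^2/2$ whenever $|V|\le b$. It holds because the second derivative of $s\mapsto\log\mathbb Ee^{sV}$ is the variance of $V$ under a tilted law, and so is at most $b^2$. Applying it to the denominator below, with $b=B_\psi\|v\|$, gives

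$$
\frac{\pi_u(y\mid x)}{\pi_\theta(y\mid x)}=\frac{e^{\langle v,\psi(x,y)\rangle}}{\mathbb E_{y'\sim\pi_\theta(\cdot\mid x)}e^{\langle v,\psi(x,y')\rangle}}\ge\exp\Big(\langle v,\psi(x,y)-\bar\psi_\theta(x)\rangle-\tfrac12B_\psi^2\|v\|^2\Big).
$$

By (1), $dQ_u/dQ_\theta$ is the product of these ratios at $y_1$ and $y_2$. Therefore

$$
\frac{dQ_u}{dQ_\theta}\ge e^{\langle S_\theta,v\rangle-B_\psi^2\|v\|^2}\ge1+\langle S_\theta,v\rangle-B_\psi^2\|v\|^2 . \tag{10}
$$

**Step 2: Multiplication by the loss.** Multiply (10) by $\varphi(h_u)\ge0$. Since $h_u=h_\theta+\langle\Delta\psi,v\rangle$, the three resulting terms satisfy

$$
\begin{aligned}
\varphi(h_u)&\ge\varphi(h_\theta)+\varphi'(h_\theta)\langle\Delta\psi,v\rangle,\\
\varphi(h_u)\langle S_\theta,v\rangle&\ge\varphi(h_\theta)\langle S_\theta,v\rangle-8KB_\psi^2\|v\|^2,\\
-\varphi(h_u)B_\psi^2\|v\|^2&\ge-MB_\psi^2\|v\|^2 .
\end{aligned}
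$$

The first line is convexity. The second uses $|\varphi(h_u)-\varphi(h_\theta)|\le2KB_\psi\|v\|$ and $|\langle S_\theta,v\rangle|\le4B_\psi\|v\|$. The third is (9) at $u$. Adding them gives

$$
\frac{dQ_u}{dQ_\theta}\,\varphi(h_u)\ge\varphi(h_\theta)+\langle H_\varphi(\theta;z),v\rangle-\frac{c_\varphi}2\|v\|^2 . \tag{11}
$$

The left side has mean $J_\varphi(u)$ under $Q_\theta$. Taking expectations proves the theorem. ∎

## D Moreau envelope and convergence analysis

Throughout this appendix, $L:=L^W_\rho$.

### D.1 Proof of Lemma 3.4

Let $u\in\Theta$ and $w\in\mathbb R^d$, and put $p:=u-\hat\theta$. We have $u-\theta-w=(p-w)-\gamma\xi$ and $F_\gamma(\theta)=L(\hat\theta)+\frac\gamma2\|\xi\|^2$. Expanding the square gives

$$
L(u)+\frac{\|u-\theta-w\|^2}{2\gamma}=F_\gamma(\theta)+\langle\xi,w\rangle+\big[L(u)-L(\hat\theta)-\langle\xi,p\rangle\big]+\frac{\|p-w\|^2}{2\gamma}. \tag{12}
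$$

At $w=0$ the left side is at least $F_\gamma(\theta)$, so the bracket is at least $-\|p\|^2/(2\gamma)$. Thus $\xi$ supports $L$ at $\hat\theta$ with curvature $1/\gamma$. By Lemma 3.2(b) it does so with curvature $\kappa$, and the bracket is at least $-\frac\kappa2\|p\|^2$.

Minimizing (12) over $u\in\Theta$ now yields

$$
-\frac{\kappa\|w\|^2}{2(1-\kappa\gamma)}\le F_\gamma(\theta+w)-F_\gamma(\theta)-\langle\xi,w\rangle\le\frac{\|w\|^2}{2\gamma}.
$$

The upper bound comes from $u=\hat\theta$. The lower bound is the minimum of $\|p-w\|^2/(2\gamma)-\frac\kappa2\|p\|^2$ over $p\in\mathbb R^d$, attained at $p=w/(1-\kappa\gamma)$. Hence $\nabla F_\gamma(\theta)=\xi$. ∎

### D.2 Proof of Theorem 4.1

Let $\hat\theta_t$ attain the minimum in (5) at $\theta_t$. Put

$$
\xi_t:=\frac{\theta_t-\hat\theta_t}{\gamma}=\nabla F_\gamma(\theta_t),\qquad m_t:=\mathbb E[G_t\mid\theta_t].
$$

**Step 1: Two supports.** By Theorems 3.1 and 3.3, $m_t$ supports $L$ at $\theta_t$, and by Lemma 3.2(b) it does so with curvature $\kappa$. By Lemma 3.4, $\xi_t$ supports $L$ at $\hat\theta_t$ with the same curvature. Thus

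$$
\begin{aligned}
L(\hat\theta_t)&\ge L(\theta_t)-\gamma\langle m_t,\xi_t\rangle-\tfrac12\kappa\gamma^2\|\xi_t\|^2,\\
L(\theta_t)&\ge L(\hat\theta_t)+\gamma\|\xi_t\|^2-\tfrac12\kappa\gamma^2\|\xi_t\|^2 .
\end{aligned}
$$

Adding these and dividing by $\gamma$ gives

$$
\langle m_t,\xi_t\rangle\ge(1-\kappa\gamma)\|\xi_t\|^2 . \tag{13}
$$

**Step 2: Descent.** Projection onto $\Theta$ does not increase the distance to $\hat\theta_t\in\Theta$, so $\|\theta_{t+1}-\hat\theta_t\|\le\|\gamma\xi_t-\eta G_t\|$. Using $\hat\theta_t$ as a candidate in (5), we obtain

$$
F_\gamma(\theta_{t+1})\le L(\hat\theta_t)+\frac{\|\gamma\xi_t-\eta G_t\|^2}{2\gamma}=F_\gamma(\theta_t)-\eta\langle G_t,\xi_t\rangle+\frac{\eta^2}{2\gamma}\|G_t\|^2 .
$$

Take expectations, conditioning first on $\theta_t$, and apply (6) and (13):

$$
\eta(1-\kappa\gamma)\,\mathbb E\|\xi_t\|^2\le\mathbb EF_\gamma(\theta_t)-\mathbb EF_\gamma(\theta_{t+1})+\frac{\eta^2\Gamma^2}{2\gamma}.
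$$

Sum over $t=0,\dots,T-1$, use $F_\gamma(\theta_T)\ge F_{\inf}$, and divide by $\eta(1-\kappa\gamma)T$. Since $\tau$ is uniform and independent of the run, the left side becomes $\mathbb E\|\nabla F_\gamma(\theta_\tau)\|^2$. This proves (7). ∎
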